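# A Pairwise Trick for Batched Stochastic Convex Optimisation: Minimax Rates for Every Smoothness and Oracle Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax error of stochastic convex optimisation in fixed dimension $d$ when queries are issued in $M$ batches of size $n$. For $\beta$-Hölder objectives and noisy gradients the error is $n^{-\beta/(2\beta+(d/M-2)_+)}$, so that $M$ rounds have the effect of dividing the dimension by $M$. We also find the exponent for oracles of every other order, including noisy Hessians. As a consequence, a number of rounds independent of $n$ attains the fully sequential rate whenever derivatives are observed, improving on the $O(d\log\log n)$ rounds of Duchi, Ruan and Yun. We identify that number exactly, and it does not depend on the smoothness. The method extends the *fundamental trick* of Walder et al., which represents function values by derivatives sampled elsewhere.

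## 1 Introduction

We wish to solve the convex problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X\subset\mathbb R^d, \tag{1}$$

from noisy evaluations of $f$ and its derivatives. These are requested in $M$ rounds of $n$ queries, and all queries of a round are chosen before any of them is answered. The restriction arises in parallel training, simulation and staged experiments, where a further round costs much more than a further query. Without it, the optimal error from $n$ noisy gradients is of order $n^{-1/2}$ (Nemirovsky and Yudin, 1983).

Two lines of work seek this accuracy in few rounds. **Smoothing and acceleration** (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2023) target high dimensions and use a number of rounds polynomial in the inverse accuracy. **Batched localisation** targets fixed dimension and repeatedly shrinks a region containing the minimiser. Duchi, Ruan and Yun (2018) posed the minimax problem in this second setting. They gave upper and lower bounds for Lipschitz and for smooth strongly convex objectives, under value and gradient oracles. Their rates approach the sequential one after $O(d\log\log n)$ rounds. Loginov et al. (2026) recently studied rounds for value queries on highly smooth, strongly convex objectives.

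To our knowledge, the minimax rate with derivative oracles has remained open for convex objectives in general dimension, as has the question of whether the number of rounds must grow with $n$. We settle both, for every Hölder smoothness $\beta\ge1$ and every oracle order $p\le\beta$.

Our starting point is an idea of Walder et al. (2019), introduced for estimating gradients of expectations. They write $f(x)$ as an integral of derivatives at other points, and estimate that integral by importance weighting. Each sample then informs the value of $f$ everywhere. We use this to compare points of a thin sublevel set by means of queries that lie outside it.

Several other ingredients are known. Averaging Taylor's formula over a base point is Sobolev's integral representation (Brenner and Scott, 2008). Hall and Yatchew (2007) showed that derivative data lower the effective dimension of non-adaptive regression. Our lower bound is a smooth version of the nested constructions of Smith et al. (2017) and Duchi et al. (2018), and we claim no novelty for it in the Lipschitz case. The main new contribution is the multi-round upper bound.

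**Paper Organisation.** Section 2 treats an interval. Section 3 states the general result. Section 4 constructs the estimator, and Section 5 uses it to prove the upper bound. Section 6 works through an example and Section 7 concludes. The lower bound is proved in Appendix A.

## 2 A Special Case: One Round on an Interval

Let $f$ be 1-Lipschitz on $[0,1]$. Draw $z_1,\dots,z_n$ independently and uniformly, and observe $y_i=f'(z_i)+\xi_i$, with independent centred noise of variance at most one. With the convention $\operatorname{sign}0=-1$, the representation of Walder et al. gives

$$\boxed{\ \hat f(x)=\frac1n\sum_{i=1}^n \frac{y_i}{2}\operatorname{sign}(x-z_i).\ } \tag{2}$$

**Lemma 2.1.** (One round suffices on an interval.) *A minimiser $\hat x$ of (2) satisfies $\mathbb E f(\hat x)-\min f\le 8\sqrt{2/n}$.*

*Proof.* (Of Lemma 2.1.) Up to a term independent of $x$, (2) equals $n^{-1}\sum_i y_i\mathbb 1\{z_i<x\}$, whose mean is $f(x)-f(0)$. Symmetrise, sort the $z_i$, and apply Doob's $L^2$ inequality to the partial sums. The expected uniform deviation is at most $4\sqrt{\mathbb E y_1^2/n}\le4\sqrt{2/n}$. The optimisation error is at most twice the uniform deviation. ∎

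In higher dimensions the corresponding representation is singular near $x$, and its variance depends on how many queries fall nearby. We use the extra rounds to control that variance. Table 1 compares the outcome with earlier guarantees.

**Table 1.** Rounds sufficient for error close to $n^{-1/2}$, for Lipschitz convex objectives in fixed dimension.

| method | reference | rounds |
|---|---|---|
| stochastic subgradient | Nemirovsky and Yudin (1983) | $O(n)$ |
| randomised smoothing | Duchi et al. (2012) | $O(n^{1/2})$ |
| ball acceleration | Carmon et al. (2023) | $\tilde O(n^{1/3})$ |
| batched localisation | Duchi et al. (2018) | $O(d\log\log n)$ |
| pairwise representation | (this paper) | $\lceil d/2\rceil$, which is optimal |

## 3 The General Case: Minimax Rates in $M$ Rounds

Let $\mathcal X$ be compact and convex, with non-empty interior and diameter at most one. We write $B$ for the Euclidean unit ball, $|A|$ for volume, and $\|\cdot\|$ for the Euclidean norm of a vector, tensor or tuple of tensors.

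**Definition 3.1.** (Objectives.) For $\beta\ge1$ let $m=\lceil\beta\rceil$. The class $\mathcal F_\beta$ consists of the continuous convex $f:\mathcal X\to\mathbb R$ which are $m-1$ times differentiable in the interior and there satisfy

$$\|\nabla^jf\|\le1\quad(0\le j<m),\qquad \|\nabla^{m-1}f(x)-\nabla^{m-1}f(x')\|\le\|x-x'\|^{\beta-m+1}.$$

Thus $\mathcal F_1$ is the Lipschitz class and $\mathcal F_2$ the smooth class. Every member of $\mathcal F_\beta$ is 1-Lipschitz. We put $f^\star=\min f$.

**Definition 3.2.** (Oracle and minimax error.) For an integer $0\le p\le\beta$ let $Jf=(f,\nabla f,\dots,\nabla^pf)$. An oracle of order $p$ answers a query $z\in\mathcal X$ with $y=Jf(z)+\xi$. The noise is drawn afresh from a law that may depend on $z$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le1$. On the null set where $Jf$ is undefined, the reply is arbitrary. Define

$$R_{n,M}=\inf\ \sup\ \big(\mathbb E f(\hat x)-f^\star\big).$$

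The infimum is over randomised algorithms which use $M$ rounds of $n$ queries and output $\hat x\in\mathcal X$. The supremum is over $f\in\mathcal F_\beta$ and oracles of order $p$.

Constants $c,C>0$ may depend on $\mathcal X,d,M,p,\beta$ and may change between occurrences. Throughout, $n$ is sufficiently large in terms of these quantities.

If $d>2p$, define

$$Q=\frac{d}{d+2-2p},\qquad \gamma_k=\frac1d\sum_{j=1}^kQ^j,\qquad \gamma=\min\Big\{\frac12,\gamma_M\Big\}.$$

If $d\le2p$, set $\gamma=1/2$. The exponent of interest is

$$\boxed{\ a=\frac{\beta\gamma}{1+2(\beta-1)\gamma}\ \in\ \big(0,\tfrac12\big].\ } \tag{3}$$

**Theorem 3.1.** (Upper bound.) *For all $d,M\ge1$, $\beta\ge1$ and integers $0\le p\le\beta$, we have $R_{n,M}\le Cn^{-a}\log^3n$. If $p\ge1$, this is attained without using function values.*

**Theorem 3.2.** (Lower bound.) *For the same parameters, $R_{n,M}\ge cn^{-a}$, even with Gaussian noise and infinitely differentiable objectives.*

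For $p=0$ and $\beta=1$, (3) is the exponent $\frac12\big(1-(d/(d+2))^M\big)$ that appears in Duchi et al. (2018). For gradients, $Q=1$ and

$$a=\frac{\beta}{2\beta+(d/M-2)_+}.$$

This is $\min\{1/2,M/d\}$ for Lipschitz objectives and $\min\{1/2,2M/(d+2M)\}$ for smooth ones.

**Corollary 3.3.** (Rounds needed for the sequential rate.) *The least $M$ with $R_{n,M}=n^{-1/2+o(1)}$ does not depend on $\beta$. For $p=0$ there is no such $M$. For $p=1$ it is $\lceil d/2\rceil$. For $p\ge2$ it is $1$ if $d\le2p$, and $\lceil\log p/\log Q\rceil$ otherwise.*

*Proof.* (Of Corollary 3.3.) We have $a=1/2$ exactly when $\gamma=1/2$. For $d>2p$, summing the geometric series gives

$$\gamma_M=\frac Md\quad(p=1),\qquad 1+2(p-1)\gamma_M=Q^M\quad(p\ne1). \tag{4}$$

Each case follows by solving $\gamma_M\ge1/2$. ∎

## 4 Pairwise Representation Estimator

We estimate averages of $f$ over simplices. For a full-dimensional simplex $T\subseteq\mathcal X$, let $f(T)$ be the average of $f$ on $T$, and let $\bar x(T)$ be the centroid. By Jensen's inequality,

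$$f(\bar x(T))\le f(T). \tag{5}$$

Fix an effective sample size and a smallest length scale,

$$N=n/\log^6n,\qquad h=N^{-a/\beta}.$$

Note that $1/n\le h\le1/m$.

### 4.1 The representation

Draw an independent pair, $X$ uniform on $T$ and $W$ uniform on $\mathcal X$. Join them by the segment $Z_t=(1-t)X+tW$, and let $q_t$ be the density of $Z_t$. For a density $\pi>0$ on $\mathcal X$ and a tensor field $w$, write $\|w\|_\pi^2=\int_{\mathcal X}\|w\|^2/\pi$.

**Lemma 4.1.** (Integral representation.) *There is an explicit field $w_T$, independent of $f$, such that for all $f\in\mathcal F_\beta$ and all $\pi$,*

$$\Big|f(T)-\int_{\mathcal X}\langle Jf,w_T\rangle\Big|\le N^{-a},\qquad \|w_T\|_\pi\le C\log n\,\sup_{h\le t\le1}t^p\,\|q_t/\pi\|_\infty^{1/2}. \tag{6}$$

*Proof.* (Of Lemma 4.1.) Let $\phi(t)=\mathbb Ef(Z_t)$, so that $\phi(0)=f(T)$. For $0\le j\le p$ and $0<t\le1$,

$$\phi^{(j)}(t)=\mathbb E\big\langle\nabla^jf(Z_t),(W-X)^{\otimes j}\big\rangle=\int_{\mathcal X}\langle\nabla^jf,w_{j,t}\rangle, \tag{7}$$

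where

$$w_{j,t}(z)=\frac{1}{t^d\,|T|\,|\mathcal X|}\int_T\Big(\frac{z-x}t\Big)^{\otimes j}\,\mathbb 1\Big\{x+\frac{z-x}t\in\mathcal X\Big\}\,dx.$$

This also holds when $j=p=\beta$. In that case $\nabla^{p-1}f$ is Lipschitz, hence almost surely differentiable at $Z_t$, and dominated convergence applies. Since $\|W-X\|\le1$, we have $\|w_{j,t}\|\le q_t$.

The derivative $\phi^{(m-1)}$ is $(\beta-m+1)$-Hölder with constant one. The $m$th forward difference of $\phi$ at zero, with step $h$, is the integral over $s\in[0,h]^{m-1}$ of $\phi^{(m-1)}(h+\sum_i s_i)-\phi^{(m-1)}(\sum_i s_i)$. This gives the classical extrapolation bound

$$\Big|\phi(0)-\sum_{l=1}^m(-1)^{l+1}\binom ml\phi(lh)\Big|\le h^\beta=N^{-a}. \tag{8}$$

If $p=0$, substitute (7) directly into the sum. If $p\ge1$, first expand each term, at $s=lh$, by Taylor's formula

$$\phi(s)=\sum_{j<p}\frac{(s-1)^j}{j!}\phi^{(j)}(1)-\int_s^1\frac{(s-t)^{p-1}}{(p-1)!}\phi^{(p)}(t)\,dt, \tag{9}$$

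and then substitute (7). Collecting the weights defines $w_T$ and proves the first claim.

In both cases,

$$\|w_T(z)\|\le C\int_{[h,1]}t^pq_t(z)\,\mu(dt),$$

where $\mu$ is $dt/t$ plus unit masses at $1,h,2h,\dots,mh$. Its total mass is $O(\log n)$. The second claim follows from Minkowski's inequality and $\int q_t^2/\pi\le\|q_t/\pi\|_\infty$. ∎

For $p\ge1$, function values enter only through $\phi(1)=\mathbb Ef(W)$, whose total coefficient is one for every $T$. Omitting this term shifts all the estimated quantities by the same constant, which affects nothing below. This accounts for the last sentence of Theorem 3.1.

### 4.2 Confidence bounds

Given a query $z\sim\pi$ and its reply $y$, define

$$\boxed{\ G(T;z,y)=\frac{\langle y,w_T(z)\rangle}{\pi(z)}.\ } \tag{10}$$

This plays the role of the pairwise representation function of Walder et al. Its mean is $\int\langle Jf,w_T\rangle$. Its variance is at most $(p+d+1)\|w_T\|_\pi^2$, because $\|Jf\|^2\le p+d$ almost everywhere.

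Let $\mathcal T$ be the set of full-dimensional simplices with vertices in $\mathcal X\cap(2n)^{-1}\mathbb Z^d$. It has at most $(2n+1)^{d(d+1)}$ members. Split $n$ independent queries into $L=\lceil8\log(nM\,\#\mathcal T)\rceil=O(\log n)$ groups of size $\lfloor n/L\rfloor$. Let $\hat f(T)$ be the median of the group averages of (10), and set

$$r(T)=N^{-a}+2\|w_T\|_\pi\sqrt{\frac{p+d+1}{\lfloor n/L\rfloor}},\qquad U(T)=\hat f(T)+r(T).$$

The same queries serve every $T$. The next lemma is the usual median-of-means argument.

**Lemma 4.2.** (Simultaneous confidence.) *With probability at least $1-1/(nM)$,*

$$f(T)\le U(T)\le f(T)+2r(T)\qquad\text{for all }T\in\mathcal T. \tag{11}$$

*Proof.* (Of Lemma 4.2.) By (6) and Chebyshev's inequality, a group average is further than $r(T)$ from $f(T)$ with probability at most $1/4$. By Hoeffding's inequality, the median is so with probability at most $e^{-L/8}$. Take a union bound over $\mathcal T$. ∎

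## 5 Multi-Round Extension

### 5.1 The algorithm

Let $\pi_1$ be uniform on $\mathcal X$. For $k=1,\dots,M$:

1. Draw $n$ independent queries from $\pi_k$ and compute $U(T)$ for all $T\in\mathcal T$.
2. Let $\hat T$ minimise $U$, and put $\hat x_k=\bar x(\hat T)$.
3. For $\tau>0$ let
$$D_\tau=\operatorname{conv}\big\{\bar x(T)-\bar x(T'):\ U(T),U(T')\le U(\hat T)+\tau\big\}.$$
4. Let $\pi_{k+1}$ be the equal mixture of the uniform densities on the sets
$$K_{\tau,\rho}=\mathcal X\cap\big(\hat x_k+40d^2D_\tau+\rho B\big),$$
where $\tau$ and $\rho$ range over the powers of two in $[1/n,8]$.

The output is $\hat x_M$. Each mixture has $O(\log^2n)$ components, and is positive on $\mathcal X$ because $K_{\tau,1}=\mathcal X$.

### 5.2 Progress in one round

We measure progress through the shapes of the sublevel sets. Put

$$S(\alpha)=\{x\in\mathcal X:f(x)\le f^\star+\alpha\},\qquad \Sigma(\alpha)=S(\alpha)-S(\alpha).$$

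Contracting towards a minimiser shows that

$$\Sigma(\alpha)\subseteq\Sigma(\lambda\alpha)\subseteq\lambda\Sigma(\alpha)\qquad(\lambda\ge1). \tag{12}$$

Let $\ell_i(\alpha)\le1$ be the largest radius of an $i$-dimensional Euclidean ball centred at zero and contained in $\Sigma(\alpha)$. By (12),

$$\ell_i(\alpha)\le\ell_i(\lambda\alpha)\le\lambda\ell_i(\alpha). \tag{13}$$

Since $S(1)=\mathcal X$, we have $\ell_i(\alpha)\ge c\alpha$ for $\alpha\le1$. Define

$$V(\alpha,t)=\prod_{i=1}^d\max\{\ell_i(\alpha),t\},\qquad C_0=\prod_{i=1}^d\ell_i(1)^{-1}.$$

The constant $C_0$ depends only on $\mathcal X$.

By John's theorem (John, 1948), there are a point $z_0$ and a centred ellipsoid $E$ with $z_0+E\subseteq S(\alpha)\subseteq z_0+dE$. Hence $2E\subseteq\Sigma(\alpha)\subseteq2dE$. The $i$th largest semi-axis $e_i$ of $E$ therefore satisfies $2e_i\le\ell_i(\alpha)\le2de_i$. Enclosing in a box aligned with $E$ gives

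$$|\Sigma(\alpha)+tB|\le CV(\alpha,t). \tag{14}$$

**Definition 5.1.** (Covering a level.) A density $\pi$ *covers* $\alpha$ if, for every $t\in[1/n,1]$,

$$\pi\ge\frac{c_0}{V(\alpha,t)\log^2n}\qquad\text{on }\mathcal X\cap(S(\alpha)+tB).$$

Here $c_0\le1/C_0$ is a small constant, fixed in the next proof. The uniform density covers $1$, since $|\mathcal X|\le1$ and $V(1,t)\ge1/C_0$.

**Lemma 5.1.** (One round.) *Let $N^{-a}\le\alpha'\le\alpha\le1$ satisfy*

$$t^{2p}\,\frac{V(\alpha,t)}{V(\alpha',t)}\le C_0N\alpha'^2\qquad\text{for all }t\in[h,1]. \tag{15}$$

*If $\pi_k$ covers $\alpha$ and (11) holds in round $k$, then $f(\hat x_k)\le f^\star+5\alpha'$ and $\pi_{k+1}$ covers $\alpha'$.*

*Proof.* (Of Lemma 5.1.) Let $z_0+E$ be the John ellipsoid of $S(\alpha')$.

**Step 1: large simplices.** An affine image of a regular simplex, inscribed in $z_0+E/2$, contains $z_0+E/(2d)$. Round its vertices to $n^{-1}\mathbb Z^d$. The semi-axes of $E$ are at least $c\alpha'\ge cn^{-1/2}$, so each displacement lies in $E/(4d)$. Comparing support functions, the rounded simplex $\Delta$ satisfies

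$$z_0+E/(4d)\subseteq\Delta\subseteq z_0+E.$$

Let $v_0,\dots,v_d$ be its vertices, and put $T_j=(v_j+\Delta)/2$. Then $T_j\in\mathcal T$, $T_j\subseteq S(\alpha')$ and $|T_j|\ge c\prod_i\ell_i(\alpha')$.

**Step 2: their confidence radii.** Fix $T=T_j$ and write $\ell_i=\ell_i(\alpha')$. In the axes of $E$, the set $(1-t)T$ lies in a box with sides $(1-t)\ell_i$, while $t\mathcal X$ lies in a cube of side $t$. Thus, for $0<t<1$,

$$q_t(z)=\frac{|(1-t)T\cap(z-t\mathcal X)|}{|(1-t)T|\,|t\mathcal X|}\le\frac C{\prod_i\max\{(1-t)\ell_i,t\}}\le\frac C{V(\alpha',t)}.$$

The last step uses $\max\{(1-t)\ell,t\}\ge\frac12\max\{\ell,t\}$ for $\ell\le1$. The resulting bound is immediate at $t=1$.

Moreover $Z_t=X+t(W-X)$ lies in $\mathcal X\cap(S(\alpha)+tB)$. The covering property and (15) give

$$t^{2p}\|q_t/\pi_k\|_\infty\le CN\alpha'^2\log^2n\qquad(h\le t\le1).$$

By (6), for large $n$,

$$r(T_j)\le\alpha'+C\alpha'\sqrt{N\log^5n/n}\le2\alpha'.$$

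Hence $U(T_j)\le f^\star+5\alpha'$. Together with (5) and (11), this yields

$$f^\star\le f(\hat x_k)\le U(\hat T)\le f^\star+5\alpha'. \tag{16}$$

**Step 3: the next density.** Take the power of two $\tau\in[5\alpha',10\alpha')$. By (16), every $T_j$ qualifies in the definition of $D_\tau$. Their centroids are the vertices of a translate of $\Delta/2$, so

$$D_\tau\supseteq(\Delta-\Delta)/2\supseteq E/(4d)\supseteq\Sigma(\alpha')/(8d^2).$$

By (5), (11) and (16), every qualifying centroid lies in $S(15\alpha')$. So (12) gives $D_\tau\subseteq15\Sigma(\alpha')$. Since $\hat x_k\in S(5\alpha')$, we also have

$$S(\alpha')\subseteq\hat x_k+5\Sigma(\alpha')\subseteq\hat x_k+40d^2D_\tau.$$

Given $t\in[1/n,1]$, take the power of two $\rho\in[t,2t)$. Then $K_{\tau,\rho}$ contains $\mathcal X\cap(S(\alpha')+tB)$. By (14) its volume is at most $CV(\alpha',t)$, and its mixture weight is at least $c/\log^2n$. Neither constant depends on $c_0$, so $\pi_{k+1}$ covers $\alpha'$ once $c_0$ is small enough. ∎

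### 5.3 Choosing the levels

It remains to descend from level $1$ to level $N^{-a}$ in $M$ steps which satisfy (15). The widths $\ell_i$ may shrink at different and varying speeds. The following lemma handles all such profiles, and is the source of the exponent (3). We write $x\wedge y=\min\{x,y\}$.

**Lemma 5.2.** (A schedule exists.) *Let $u_1,\dots,u_d:[0,a]\to[0,a/\beta]$ be non-decreasing and 1-Lipschitz, with $u_i(0)=0$. There are $0=s_0\le\dots\le s_M=a$ such that each consecutive pair $s=s_{k-1}$, $s'=s_k$ satisfies*

$$\sum_{i=1}^d\big(u_i(s')\wedge\sigma-u_i(s)\wedge\sigma\big)\le1-2s'+2p\sigma\qquad\text{for all }\sigma\ge0. \tag{17}$$

*Proof.* (Of Lemma 5.2.) If $d\le2p$, any sequence works, because each summand is at most $\sigma$ and $s'\le1/2$. So assume $d>2p$.

If $p=0$, then (17) is equivalent to $\sum_i(u_i(s')-u_i(s))\le1-2s'$. In that case we replace every $u_i$ by their average, and so assume they are all equal.

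Put $b_i=\frac12-a+u_i(a)$ and define the potentials

$$\Phi_i(s)=\int_0^{u_i(s)}\frac{du}{b_i+(p-1)u},$$

with $\Phi_i\equiv0$ if $u_i\equiv0$. In all other cases the denominators are positive; for $p=0$ this uses $a<1/2$. By (3),

$$\frac{u_i(a)}{b_i}\le\frac{a/\beta}{\frac12-a+a/\beta}=2\gamma\le2\gamma_M.$$

Therefore, by (4),

$$\Phi_i(a)\le\int_0^{2\gamma_M}\frac{dy}{1+(p-1)y}=M\delta^\star,\qquad \delta^\star=\begin{cases}2/d&p=1,\\ (\log Q)/(p-1)&p\ne1.\end{cases}$$

The function $\sum_i\Phi_i$ is continuous and non-decreasing. Choose the $s_k$ so that its $M$ increments are equal.

Fix a consecutive pair and let $\delta_i=\Phi_i(s')-\Phi_i(s)$, so that $\sum_i\delta_i\le d\delta^\star$. Define

$$\psi(\delta)=\int_0^\delta e^{-(p-1)y}\,dy,\qquad\theta_i=\psi(\delta_i).$$

The function $\psi$ is increasing, and $\psi(\delta^\star)=2/d$ because $1-1/Q=2(p-1)/d$. For $p\ge1$ it is concave, and for $p=0$ the $\delta_i$ are equal. In both cases,

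$$\sum_i\theta_i\le d\,\psi(\delta^\star)=2. \tag{18}$$

The Lipschitz property gives $b_i\le\frac12-s'+u_i(s')$. Evaluating the integrals that define $\theta_i$, we obtain

$$u_i(s')-u_i(s)=\theta_i\big(b_i+(p-1)u_i(s')\big)\le\theta_i\big(\tfrac12-s'+p\,u_i(s')\big).$$

It follows that, for all $\sigma\ge0$,

$$u_i(s')\wedge\sigma-u_i(s)\wedge\sigma\le\theta_i\big(\tfrac12-s'+p\sigma\big).$$

Indeed, the left side vanishes for $\sigma\le u_i(s)$, the previous display covers $\sigma\ge u_i(s')$, and both sides are affine in between. Summing over $i$ and using (18) proves (17). ∎

We can now assemble the upper bound.

*Proof.* (Of Theorem 3.1.) Define

$$u_i(s)=\min\Big\{\log_N\frac{\ell_i(1)}{\ell_i(N^{-s})},\ \frac a\beta\Big\}.$$

By (13), these functions satisfy the hypotheses of Lemma 5.2. Take its schedule and put $\alpha_k=N^{-s_k}$. The levels depend on $f$, but they appear only in the analysis.

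For $t=N^{-\sigma}\in[h,1]$ we have $0\le\sigma\le a/\beta$, and so

$$V(N^{-s},t)\le N^{-\sum_i(u_i(s)\wedge\sigma)}\le C_0V(N^{-s},t).$$

Thus (17) implies (15) for each pair $(\alpha_{k-1},\alpha_k)$.

Apply Lemma 4.2 in each round, conditionally on the past. With probability at least $1-1/n$, (11) holds in all rounds. Since $\pi_1$ covers $\alpha_0=1$, induction with Lemma 5.1 then gives $f(\hat x_M)-f^\star\le5N^{-a}$. The error never exceeds one, so

$$R_{n,M}\le5N^{-a}+1/n\le Cn^{-a}\log^3n.\qquad∎$$

## 6 Illustrative Example

The following calculation is for intuition and is not used in the proofs.

**Toy Problem.** Let $\beta=p=1$ and $d\ge3$. Let $\mathcal X$ be a ball, and let $f$ be the distance to a line through its centre. Then $S(\alpha)$ is a tube with length of order one and width of order $\alpha$. Suppose that we have located the tube at level $\alpha=N^{-s}$ and aim for $\alpha'=N^{-s'}$.

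**Integrating Along the Tube.** About $N(\alpha'/\alpha)^{d-1}$ queries fall in the narrower tube. Comparing its two ends to accuracy $\alpha'$, using only these gradients, takes about $\alpha'^{-2}$ of them. Equating the two counts gives

$$\tfrac12-s'=\tfrac{d-1}{d+1}\big(\tfrac12-s\big).$$

This recursion never reaches $1/2$. It takes order $d\log\log n$ steps to bring the error within a constant factor of $N^{-1/2}$.

**Pairwise Representation.** The paths $Z_t$ leave the narrow tube after a distance of order $\alpha'$. The scarce queries inside it therefore carry little weight, which is the factor $t^{2p}$ in (15). Here $u_1(s)=0$ and $u_i(s)=s$ for $i>1$, up to negligible terms. Condition (17) allows

$$s'=\min\big\{\tfrac12,\ s+\tfrac1{d-1}\big\},$$

which reaches $1/2$ in finitely many steps.

**Numerical Values.** Table 2 evaluates (3). Smoothness improves the early rounds, but for a given dimension only the oracle order changes the round at which $1/2$ is reached.

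**Table 2.** The minimax exponent $a$ for $d=8$.

| oracle | $\beta$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ |
|---|---|---|---|---|---|
| values | 1 | 0.100 | 0.180 | 0.244 | 0.295 |
| values | 2 | 0.167 | 0.265 | 0.328 | 0.371 |
| gradients | 1 | 0.125 | 0.250 | 0.375 | **0.500** |
| gradients | 2 | 0.200 | 0.333 | 0.429 | **0.500** |
| Hessians | 2 | 0.250 | 0.438 | **0.500** | **0.500** |

## 7 Conclusion

We determined the minimax exponent of batched stochastic convex optimisation for every fixed dimension, number of rounds, Hölder smoothness and oracle order. The upper bound rests on representing function values by derivatives sampled elsewhere.

The result concerns queries and rounds. Our algorithm enumerates $n^{O(d^2)}$ simplices and its constants grow rapidly with $d$, so an efficient version remains to be found. We also leave open the exact logarithmic factors, the rate when the noise level vanishes with $n$, and the rate for non-smooth strongly convex objectives.

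## Appendix A: Proof of Theorem 3.2

Fix a ball $x_0+r_0B\subseteq\mathcal X$. Let the noise be isotropic Gaussian with $\mathbb E\|\xi\|^2=1$. The Kullback–Leibler divergence between the replies at $z$ for two objectives $f$ and $g$ is then $C\|Jf(z)-Jg(z)\|^2$. Below, $c_1>0$ is a sufficiently small constant, chosen last.

### A.1 The sequential term

For a unit vector $e$, consider $f_\pm(x)=\pm c_1n^{-1/2}\langle e,x-x_0\rangle$. The errors of any point under these two objectives sum to at least $2r_0c_1n^{-1/2}$. The divergence between the two transcripts is at most $CMc_1^2$. Le Cam's two-point argument gives $R_{n,M}\ge cn^{-1/2}$.

This proves the theorem when $\gamma=1/2$. From now on, assume $d>2p$ and $\gamma=\gamma_M$.

### A.2 Nested smooth cones

**Step 1: construction.** We fix a small constant $\omega\in(0,1)$ in Step 2, and set $\kappa=\min\{r_0/2,\ \omega^{M+1}/(8M)\}$. Define

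$$H=n^{1/(1+2(\beta-1)\gamma)},\qquad\rho_k=H^{-\gamma_k}\quad(0\le k\le M),\qquad\rho_{M+1}=\kappa^2\rho_M.$$

Then $\rho_0=1$, and $\rho_k\le\rho_{k-1}/3$ for large $n$. The choice of $H$ and the recursion $(d+2-2p)\gamma_k=1+d\gamma_{k-1}$ give

$$n\rho_M^{2(\beta-1)}=H,\qquad\frac{\rho_k^{d+2-2p}}{\rho_{k-1}^d}=\frac1H\quad(1\le k\le M),\qquad\rho_M^\beta=n^{-a}. \tag{19}$$

Draw $\zeta_1,\dots,\zeta_{M+1}$ independently and uniformly from $B$, and put $x_k=x_{k-1}+\kappa\rho_{k-1}\zeta_k$. For $j\ge k$ we have $\|x_j-x_k\|\le2\kappa\rho_k$. In particular all the centres lie in $\mathcal X$.

Fix a smooth cutoff $\chi$, equal to one on $B$ and zero outside $2B$. For $1\le k\le M+1$ let

$$g_k(x)=\omega^k\chi\Big(\frac{x-x_k}{\rho_{k-1}}\Big)\sqrt{\rho_k^2+\|x-x_k\|^2},\qquad f_k=\eta\sum_{j=1}^kg_j,\qquad\eta=c_1\rho_M^{\beta-1}.$$

The objective is $f=f_{M+1}$. By the product rule, for every $l\ge0$,

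$$\|\nabla^lg_k(x)\|\le C_l\,\omega^k\big(\rho_k+\|x-x_k\|\big)^{1-l}\,\mathbb 1\{\|x-x_k\|\le2\rho_{k-1}\}, \tag{20}$$

where $C_l$ depends only on $l$, $d$ and $\chi$.

**Step 2: membership of $\mathcal F_\beta$.** The cutoff in $g_1$ equals one on $\mathcal X$, so $g_1$ is convex there.

For $k\ge1$, the Hessian of $g_{k+1}$ can fail to be positive semidefinite only on the shell $\rho_k\le\|x-x_{k+1}\|\le2\rho_k$. There its norm is at most $C_2\omega^{k+1}/\rho_k$. On that shell $\|x-x_k\|\le3\rho_k\le\rho_{k-1}$, so the cutoff in $g_k$ equals one and

$$\nabla^2g_k(x)\succeq\frac{\omega^k\rho_k^2}{(\rho_k^2+\|x-x_k\|^2)^{3/2}}\,I\succeq\frac{\omega^k}{10^{3/2}\rho_k}\,I.$$

Choose $\omega\le10^{-3/2}/C_2$. At every point, each term whose Hessian is not positive semidefinite is then dominated by its own predecessor. Hence every $f_k$ is convex on $\mathcal X$.

By (20), $|f|\le Cc_1$ and $\|\nabla^lf\|\le Cc_1\rho_M^{\beta-l}$ for $1\le l\le m$. If $m=1$, this bounds the Lipschitz constant. If $m\ge2$, use the bound for $l=m$ at distances below $\rho_M$, and the bound for $l=m-1$ at larger distances. The Hölder constant of $\nabla^{m-1}f$ is then at most $Cc_1$. So $f\in\mathcal F_\beta$ for small $c_1$.

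**Step 3: a good output locates the last centre.** The cutoffs in $g_1,\dots,g_M$ equal one near $x_{M+1}$. Therefore

$$\|\nabla f_M(x_{M+1})\|\le\eta\sum_{j=1}^M\frac{\|x_{M+1}-x_j\|}{\rho_j}\le2\kappa M\eta\le\frac{\eta\,\omega^{M+1}}4.$$

If $x\in\mathcal X$ and $\|x-x_{M+1}\|=2\rho_{M+1}$, then convexity of $f_M$ and (19) give

$$f(x)-f(x_{M+1})\ge\eta\,\omega^{M+1}\rho_{M+1}\big(\sqrt5-1-\tfrac12\big)\ge cn^{-a}. \tag{21}$$

By convexity of $f$, the same bound holds at all larger distances.

**Step 4: the last centre stays hidden.** Fix an algorithm. Let $\mathbb P$ be the joint law of the $\zeta_j$, the transcript and the output. Let $\mathbb P'$ be the corresponding law when round $k$ is answered using $f_k$ in place of $f$.

Under $\mathbb P'$, the output and $x_M$ are jointly independent of $\zeta_{M+1}$. Hence

$$\mathbb P'\big(\|\hat x-x_{M+1}\|<2\rho_{M+1}\big)\le(2\kappa)^d\le\tfrac14. \tag{22}$$

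Now let $z$ be a query of round $k$ under $\mathbb P'$, and let $j>k$. The query depends on the hidden variables only through $\zeta_1,\dots,\zeta_{k-1}$. Conditionally on $z$ and on all $\zeta_i$ with $i\ne k$, the centre $x_j$ is therefore uniform on a ball of radius $\kappa\rho_{k-1}$.

The function $g_j$ is a fixed function translated by $x_j$. Integrating (20), and using $d>2p$ and $\rho_{j-1}\le\rho_k$, we obtain

$$\mathbb E'\|Jg_j(z)\|^2\le\frac{\int_{\mathbb R^d}\|Jg_j\|^2}{|\kappa\rho_{k-1}B|}\le C\,\frac{\rho_{j-1}^{d+2-2p}}{\rho_{k-1}^d}\le\frac CH.$$

Since $f-f_k=\eta\sum_{j>k}g_j$, the chain rule for divergence and (19) give

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le Cn\eta^2/H=Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. By (22), under $\mathbb P$ the output is at distance at least $2\rho_{M+1}$ from $x_{M+1}$ with probability at least $1/2$.

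By (21), the expected error, averaged over the random objective, is at least $cn^{-a}$. Some objective in the family therefore has at least this expected error. ∎
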